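# Sharp Locality Bounds for Wasserstein-Approximate Gaussian Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

In this work, we determine how economically a Gaussian site can be parameterized when it is fitted in the $L^2$ Wasserstein distance. The locality theorem behind quantile propagation (QP) asserts that the optimal site depends on one latent variable. Its proof covers only a restricted class of couplings. For the unrestricted distance we prove the following. (1) The optimal covariance equals the moment-matched covariance minus a sum of outer products of resolvent vectors of the cavity, and the exact site typically involves all $N$ latent variables. (2) A site depending on $O(\log^2(1/\varepsilon))$ explicit linear features nevertheless comes within a factor $1+\varepsilon$ of the optimal cost, for every $N$, every cavity and every likelihood. (3) For cavities with condition number at most $\kappa$, the worst-case number of features is $\Theta(\log(1/\varepsilon)\log\min\{\kappa,1/\varepsilon\})$, and the probit likelihood attains it. (4) The features need to depend on the likelihood only through one scalar, but without any such dependence $\Omega(N)$ features can be necessary.

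## 1 Introduction

**Gaussian Process Models and Local Updates.** Expectation propagation (EP) approximates a Gaussian process (GP) posterior one likelihood factor at a time (Opper and Winther, 2000; Minka, 2001). It multiplies a Gaussian *cavity* by the factor, fits a Gaussian to the resulting *tilted* distribution, and stores the ratio of the fit to the cavity as a *site*. For the Kullback-Leibler (KL) divergence, the optimal site involves only the variable that the factor involves (Seeger, 2005). A site then has $O(1)$ parameters rather than $O(N^2)$.

**Wasserstein Fits.** Zhang et al. (2020) introduced QP, which performs the fit in the $L^2$ Wasserstein distance. Their central result (Theorem 3 of that paper, here called the *locality theorem*) asserts that this fit also has a univariate site. As Sec. 4.3 explains, the assertion fails in general. This leaves open whether a Wasserstein fit admits any parameterization whose number of features is independent of $N$.

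**Contributions.** We show that it does, up to any prescribed relative error, and we find the optimal order of the number of features.

First, in Sec. 4, we derive the form of the exact minimizer. The likelihood need not be smooth or log-concave, and it may involve a block of latent variables.

Second, in Sec. 5, we state our main result (Theorem 3) and prove its upper bounds. We also give a near-optimal update that requires only a low-dimensional Wasserstein fit.

Finally, in Sec. 6, we prove the matching lower bound for probit classification. We also show that features chosen from the cavity alone cannot give a bound independent of the cavity and of $N$.

## 2 Related Work

**Nearest Gaussians.** Zhang et al. (2020) compute the univariate Wasserstein fit and show that its variance is at most that of EP. Wang and Wei (2026) study the multivariate problem. They show that the nearest Gaussian differs from the moment-matched one, possibly even in its eigenvectors, and compute it numerically. We describe the difference for tilted distributions.

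**Low-dimensional updates** of a Gaussian prior are well understood for losses such as the KL divergence (Spantini et al., 2015; Zahm et al., 2022). Optimal transport behaves differently. For two Gaussians whose covariances differ by a low-rank matrix, Baptista et al. (2026) show that the optimal map acts on an invariant subspace that can be much larger than the range of the perturbation. Our Theorem 2 has a similar flavor. In our problem one measure is non-Gaussian and the other is an unknown minimizer, and errors are measured relative to the minimum.

**Rational approximation** with geometrically spaced poles goes back to Newman (1964). It underlies the alternating direction implicit (ADI) iteration and the decay of singular values for matrices with displacement structure (Li and White, 2002; Beckermann and Townsend, 2017). Lemma 4 is the standard ADI estimate, and the proof of Theorem 1 is a finite-dimensional argument of Nevanlinna-Pick type. Our lower bounds use the linearization of the Wasserstein distance by a negative Sobolev norm (Otto and Villani, 2000; Peyre, 2018).

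## 3 Prerequisites

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. The standard normal distribution function is $\Phi$.

### 3.1 Cavity and Tilted Distributions

We consider one site update. The cavity is $q^{\setminus i}=\mathcal N(m,S)$ on $\mathbb R^N$, where $S\succ0$ has condition number $\kappa(S)$. Let $U$ be a subspace of dimension $k\ge1$. The likelihood $\ell\geq0$ is measurable and invariant under translations by $U^\perp$. A factorized GP likelihood $p(y_i|f_i)$ corresponds to $U=\operatorname{span}(e_i)$.

Our only assumption is that $\widetilde q\propto q^{\setminus i}\ell$ is a probability density with finite second moments. Its mean is $\mu$, its covariance is $C$, and $A=C^{-1}$.

For a subspace $\mathcal F\supseteq U$, let $P_{\mathcal F}$ be the projector onto $S\mathcal F$ along $\mathcal F^\perp$. It is orthogonal for the inner product $x^\top S^{-1}y$. Under the cavity, $P_{\mathcal F}(f-m)$ and $(I-P_{\mathcal F})(f-m)$ are therefore independent. Since $\ell$ depends only on the first, they remain independent under $\widetilde q$, and the second keeps its law. Taking $\mathcal F=U$ and using $A-S^{-1}=S^{-1}(S-C)A$ gives

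$$\mu-m\in SU,\qquad \operatorname{range}(C-S)\subseteq SU,\qquad \operatorname{range}(A-S^{-1})\subseteq U. \tag{1}$$

### 3.2 Width of a Site

**Definition 1.** *Let $\mathcal F\supseteq U$. A nondegenerate Gaussian $\mathcal N'$ is $\mathcal F$-local if the site $\mathcal N'/q^{\setminus i}$ depends only on the features $v^\top f$, $v\in\mathcal F$. Its width is the least dimension of such an $\mathcal F$.*

The locality theorem thus asserts that the Wasserstein fit has width one when $U=\operatorname{span}(e_i)$.

**Lemma 1.** *If $\mathcal N(m',\Sigma')$ is $\mathcal F$-local, then $\operatorname{range}(C-\Sigma')\subseteq S\mathcal F$. The converse holds when $m'=\mu$.*

*Proof.* Locality means that the gradient $S^{-1}(f-m)-\Sigma'^{-1}(f-m')$ of the log-site always lies in $\mathcal F$. This is equivalent to $m'-m\in S\mathcal F$ together with $\operatorname{range}(\Sigma'-S)\subseteq S\mathcal F$. Now apply (1). □

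In particular $\mathcal N(\mu,C)$ is $U$-local. Hence $f-\mu$ has, under $\widetilde q$, a density

$$p(x)=\ell_0(x)e^{-x^\top Ax/2},\qquad \ell_0\text{ invariant under translations by }U^\perp. \tag{2}$$

### 3.3 Wasserstein Distance

The squared distance $\mathrm W_2^2$ between two laws is the minimum of $\mathbb E|X-Y|^2$ over all their couplings. Let

$$w=\min_{m',\ \Sigma'\succeq0}\mathrm W_2^2\big(\widetilde q,\mathcal N(m',\Sigma')\big).$$

The minimum is attained because the objective is continuous and coercive. A nondegenerate Gaussian $\mathcal N'$ is *$\varepsilon$-optimal* if $\mathrm W_2^2(\widetilde q,\mathcal N')\le(1+\varepsilon)w$. We use three known results.

**Proposition 1** (Brenier, 1991). *If two laws have densities and finite second moments, their optimal coupling satisfies $X=\nabla\phi(Y)$ for a convex $\phi$, and $Y$ is also a function of $X$.*

**Proposition 2** (Powers and Størmer, 1970). *For $\Sigma,\Sigma'\succeq0$, we have $\|\Sigma^{1/2}-\Sigma'^{1/2}\|_F^2\le\|\Sigma-\Sigma'\|_*$.*

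**Proposition 3** (Ambrosio et al., 2008, Theorem 8.3.1). *If a weakly continuous curve $\nu_t$ of laws with finite second moments solves $\partial_t\nu_t+\nabla\cdot(v_t\nu_t)=0$, then $\mathrm W_2(\nu_0,\nu_1)\le\int_0^1\|v_t\|_{L^2(\nu_t)}\,dt$.*

## 4 The Exact Update

In this section we fix a minimizer with covariance $\Sigma$. Let $(X,Y)$ be an optimal coupling of $\widetilde q$ with it, and put $\Delta=X-Y$ and $D=\mathbb E[\Delta\Delta^\top]$.

### 4.1 Optimality Conditions

The first lemma holds for any density with finite second moments.

**Lemma 2.** *We have $\mathbb EY=\mu$, $\operatorname{Cov}(\Delta,Y)=0$, $C=\Sigma+D$, $\operatorname{tr}D=w$ and $\Sigma\succ0$. For every $\Sigma'\succeq0$,*

$$\mathrm W_2^2\big(\widetilde q,\mathcal N(\mu,\Sigma')\big)\le w+\|\Sigma'^{1/2}-\Sigma^{1/2}\|_F^2. \tag{3}$$

*Proof.* Every affine image of $Y$ is Gaussian, so by minimality $\Delta$ is $L^2$-orthogonal to all affine functions of $Y$. This gives the four identities. For the rest of this section we translate so that $\mu=0$.

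Suppose that $\Sigma v=0$ with $|v|=1$, and write $X=X'+Zv$ with $X'\perp v$. The cost is $\mathbb E|X'-Y|^2+\mathbb EZ^2$. It is unchanged if we redraw $Z$ from its law given $X'$, conditionally independently of $Y$. This conditional law has a continuous distribution function $F(\cdot|X')$. So $\xi=\Phi^{-1}(F(Z|X'))$ is standard normal and independent of $(X',Y)$. Given $X'$, it is a nonconstant nondecreasing function of $Z$, whence $\mathbb E[Z\xi]>0$. The Gaussian vector $Y+t\xi v$ has cost $w-2t\,\mathbb E[Z\xi]+t^2$, which is below $w$ for small $t>0$. Therefore $\Sigma\succ0$.

For (3), couple $X$ with $\Sigma'^{1/2}\Sigma^{-1/2}Y$ and use the orthogonality. □

The next lemma exploits the Gaussian structure that the likelihood leaves intact.

**Lemma 3.** *The bilinear form $(v,v')\mapsto v^\top ADv'$ is symmetric and negative semidefinite on $U^\perp$.*

*Proof.* By Lemma 2, $\mathbb E[X\Delta^\top]=D$ and $\mathbb E[Y\Delta^\top]=0$.

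For $v,v'\in U^\perp$, let $\Omega=(vv'^\top-v'v^\top)A$. Since $A\Omega$ is skew-symmetric, $e^{t\Omega}$ preserves $x^\top Ax$ and Lebesgue measure. Also $e^{t\Omega}x-x\in U^\perp$. By (2), $e^{t\Omega}X$ has the law of $X$. So $\mathbb E|e^{t\Omega}X-Y|^2$ is minimal at $t=0$, which gives

$$0=\operatorname{tr}(\Omega D)=v'^\top ADv-v^\top ADv'.$$

For the sign, fix a nonzero $v\in U^\perp$, and let $\alpha=v^\top Av$ and $\beta=v^\top\Sigma^{-1}v$. By (2), $g=v^\top AX/\alpha$ has law $\mathcal N(0,1/\alpha)$ and is independent of $X-gv$. Likewise $h=v^\top\Sigma^{-1}Y/\beta$ has law $\mathcal N(0,1/\beta)$ and is independent of $Y-hv$. Take one standard normal $\xi$ independent of $(X,Y)$, and for small $t>0$ set

$$X_t=X+\big[(\sqrt{1-t\alpha}-1)g+\sqrt t\,\xi\big]v,\qquad Y_t=Y+\big[(\sqrt{1-t\beta}-1)h+\sqrt t\,\xi\big]v.$$

This is a coupling of the same two laws. The noise cancels in the difference, so in $L^2$,

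$$X_t-Y_t=\Delta-\tfrac t2\,(v^\top AX-v^\top\Sigma^{-1}Y)\,v+O(t^2).$$

Hence $w\le\mathbb E|X_t-Y_t|^2=w-t\,v^\top ADv+O(t^2)$, and $v^\top ADv\le0$. □

### 4.2 Form of the Minimizer

Define

$$V_s=(S^{-1}+sI)^{-1}U\quad(0\le s<\infty),\qquad V_\infty=U.$$

These subspaces do not depend on the likelihood. By (1), we also have $V_s=(A+sI)^{-1}U$.

**Theorem 1.** *Every minimizer has mean $\mu$ and covariance*

$$\Sigma=C-\sum_{j=1}^Nr_jr_j^\top,\qquad\text{where } r_j\in V_{s_j},\quad s_j\in[0,\infty],\quad\sum_j|r_j|^2=w.$$

*Proof.* On $\mathcal R=D^{1/2}U^\perp$, define $h(D^{1/2}v,D^{1/2}v')=-v^\top ADv'$. The right side depends on $v'$ only through $D^{1/2}v'$. By the symmetry in Lemma 3, the same holds for $v$. So $h$ is a well-defined positive semidefinite form.

Diagonalize $h$ in an orthonormal basis $(o_j)$ of $\mathcal R$, with eigenvalues $s_j\ge0$. Complete it to an orthonormal basis of $\mathbb R^N$, assigning $s_j=\infty$ to the added vectors. With $r_j=D^{1/2}o_j$ we have $D=\sum_jr_jr_j^\top$.

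Let $v\in U^\perp$. If $s_j<\infty$, then $-v^\top Ar_j=h(D^{1/2}v,o_j)=s_jv^\top r_j$, so $(A+s_jI)r_j\in U$. If $s_j=\infty$, then $v^\top r_j=0$, so $r_j\in U$. □

EP omits the correction altogether, and QP uses a correction in $V_0$ alone. The exact fit may use the whole family $V_s$.

### 4.3 Width of the Minimizer

**Theorem 2.** *Let $U=\operatorname{span}(u)$ and let $\widetilde q$ be non-Gaussian. A minimizer is $\mathcal F$-local if and only if $\mathcal F$ contains $\mathcal K=\operatorname{span}\{u,Su,S^2u,\dots\}$. Its width is therefore $\dim\mathcal K$.*

*Proof.* Since $S\mathcal K=\mathcal K$, by Lemma 1 it suffices to show $\operatorname{range}D=\mathcal K$. Theorem 1 gives $\operatorname{range}D\subseteq\mathcal K$.

Let $Dv=0$ with $|v|=1$, so that $v^\top X=v^\top Y$. By Proposition 1, write $X=\nabla\phi(Y)$ and $Y=G(X)$. As $Y$ has a positive density, $\phi$ is finite and locally Lipschitz, and $\phi(y)-(v^\top y)^2/2$ is constant along $v$. Thus $X+tv=\nabla\phi(Y+tv)$. Shifting the Gaussian density of $Y$ shows that, for almost every $(x,t)$,

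$$p(x-tv)=p(x)\exp\big(t\,v^\top\Sigma^{-1}G(x)-\tfrac12t^2v^\top\Sigma^{-1}v\big). \tag{4}$$

Suppose $u^\top v\ne0$. Fix an $x$ with $0<p(x)<\infty$ for which (4) holds for almost every $t$. Then $\ell_0$, a function of $u^\top x$, is almost everywhere the exponential of a quadratic. This would make $\widetilde q$ Gaussian. Hence $v\perp u$.

Comparing (4) with (2) now gives $v^\top AX=v^\top\Sigma^{-1}Y$. Multiplying by $\Delta$ and taking expectations gives $DAv=0$. So $\ker D$ is $A$-invariant and orthogonal to $u$. Its orthogonal complement contains $u$ and is $A$-invariant, hence $S$-invariant by (1). It therefore contains $\mathcal K$. □

For generic $S$ the width is $N$. Two correlated latent variables with a probit likelihood already contradict the locality theorem.

The gap in that theorem's proof is step (b) in Appx. C.2 of the preprint of Zhang et al. It assumes that, given the pair $(f_i,f_i')$, the other coordinates have laws $\widetilde q(\cdot|f_i)$ and $\mathcal N(\cdot|f_i')$. This restricts the coupling, as in the nested distance (Pflug and Pichler, 2012) and in subspace detours (Muzellec and Cuturi, 2019). The resulting expression is only an upper bound on $\mathrm W_2^2$.

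## 5 Economic Parameterization

Let $d(\varepsilon,\kappa)$ be the least number such that every instance with $k=1$ and $\kappa(S)\le\kappa$, in any dimension $N$, has an $\varepsilon$-optimal Gaussian of width at most $d(\varepsilon,\kappa)$.

**Theorem 3 (main result).** *For $0<\varepsilon\le1/2$ and $8\le\kappa\le\infty$, with absolute implied constants,*

$$d(\varepsilon,\kappa)=\Theta\Big(\log\frac1\varepsilon\cdot\log\min\Big\{\kappa,\frac1\varepsilon\Big\}\Big).$$

The upper bound follows from Theorem 4 when $\kappa>1/\varepsilon$ and from Theorem 5 otherwise. Both hold for general $k$. The lower bound is proved in Sec. 6.1.

### 5.1 Review: The ADI Estimate

For a finite $T\subset(0,\infty)$, define

$$\mathcal F_T=U+\sum_{t\in T}(I+tS)^{-1}U,\qquad\text{so that}\qquad S\mathcal F_T=V_0+\sum_{t\in T}V_t.$$

Its dimension is at most $k(|T|+1)$. For $U=\operatorname{span}(e_i)$, the features are $f_i$ and the numbers $[(I+tS)^{-1}f]_i$. The latter are the residuals at $i$ of the kernel smoothers $S(S+t^{-1}I)^{-1}f$.

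For an integer $n\ge1$ and $0<\alpha\le\beta$, let

$$T_n[\alpha,\beta]=\{2^{j/n}:j\in\mathbb Z\}\cap[\alpha,2\beta].$$

This set has at most $n\log_2(2\beta/\alpha)+1$ elements.

**Lemma 4.** *Let $T=T_n[\alpha,\beta]$ and $B(z)=\prod_{t\in T}\frac{z-t}{z+t}$. Then $|B|\le1$ on $[0,\infty]$ and $|B|\le3^{-n}$ on $[\alpha,\beta]$. For $G\in\{A,S^{-1}\}$ and $r\in V_s$,*

$$r-B(s)B(G)r\in\sum_{t\in T}V_t.$$

*Proof.* Each factor has modulus at most one. For $z\in[\alpha,\beta]$, at least $n$ points of $T$ lie in $[z,2z]$, and their factors have modulus at most $1/3$.

The inclusion is trivial for $s\in T$. For other finite $s$ we have $B(s)B(-s)=1$. By partial fractions, $(1-B(s)B(z))/(z+s)$ is then a linear combination of the functions $1/(z+t)$, $t\in T$. For $s=\infty$, the same is true of $1-B(z)$. Evaluate these identities at $G$ and apply them to $U$. □

### 5.2 Proof for Arbitrary Cavities

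Let $R$ have the columns $r_j$ of Theorem 1. Since $RR^\top=D\preceq C$,

$$\|R\|_F^2=w,\qquad\|A^{1/2}R\|\le1. \tag{5}$$

The idea is that only variances within a polynomial factor in $k/\varepsilon$ of $w$ need to be resolved. In directions of much larger variance, an error in the correction barely moves $\Sigma^{1/2}$. Directions of much smaller variance carry little of $D$, however many of them there are, as we show first.

**Lemma 5.** *For every $\tau>0$, $\|A(A+\tau I)^{-1}R\|_F^2\le k/\tau$.*

*Proof.* Let $F=A^{1/2}(A+\tau I)^{-1}$ and $M=F(AD+DA)F$. By Lemma 3, $AD+DA$ has at most $k$ positive eigenvalues, and so does $M$. Moreover,

$$\|FADF\|\le\|FA^{1/2}\|\,\|A^{1/2}DA^{1/2}\|\,\|A^{-1/2}F\|\le1/\tau.$$

Thus $2\|A(A+\tau I)^{-1}R\|_F^2=\operatorname{tr}M\le k\|M\|\le2k/\tau$. □

If $w=0$, then $\widetilde q$ is itself a $U$-local Gaussian, so we assume $w>0$.

**Theorem 4.** *Let $0<\varepsilon\le1/2$, $\delta=\varepsilon/16$, $n=\lceil\log_3(3/\delta)\rceil$ and*

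$$T=T_n\Big[\frac{\delta^2}{8w},\frac{6k}{\delta^3w}\Big],\qquad\tau\in\Big[\frac{k}{\delta^2w},\frac{2k}{\delta^2w}\Big]\setminus T.$$

*Then some $\varepsilon$-optimal Gaussian is $\mathcal F_{T\cup\{\tau\}}$-local. Its width is $O(k\log(1/\varepsilon)\log(k/\varepsilon))$.*

*Proof.* Let $\theta(z)=\tau/(z+\tau)$, take $B$ from Lemma 4, and define

$$R_1=(1-\delta)\theta(A)R,\qquad E=B(A)R_1\operatorname{diag}(B(s_j)),\qquad R_2=R_1-E.$$

Put $\Sigma_l=C-R_lR_l^\top$ for $l=1,2$. We show that $\mathcal N(\mu,\Sigma_2)$ has the required properties.

**(a) Positivity.** By (5), $\|A^{1/2}R_1\|\le1-\delta$, so $\Sigma_1\succeq\delta C$.

For $z\ge\delta^2/(8w)$ we have $|\theta(z)B(z)|\le\delta/3$. Indeed, $|B|\le\delta/3$ up to $6k/(\delta^3w)$, and $\theta\le\delta/3$ beyond that point. Consequently, for all $z>0$,

$$z\,\theta(z)^2B(z)^2\le\frac{\delta^2}{8w}+\frac{\delta^2}9z.$$

With (5), this gives

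$$\|A^{1/2}E\|^2\le\|R^\top A\,\theta(A)^2B(A)^2R\|\le\delta^2/8+\delta^2/9\le\delta^2/4.$$

Hence $\|A^{1/2}R_2\|\le1-\delta/2$ and $\Sigma_2\succeq(\delta/2)C$. We also obtain

$$\|\Sigma_1^{-1/2}E\|\le\sqrt\delta/2,\qquad\|\Sigma_2^{-1/2}E\|\le\sqrt{\delta/2}. \tag{6}$$

**(b) Locality.** Column $j$ of $R_2$ is $(1-\delta)\theta(A)[r_j-B(s_j)B(A)r_j]$. The bracket lies in $\sum_{t\in T}V_t$ by Lemma 4. Since $\tau\notin T$, the resolvent identity gives $\theta(A)V_t\subseteq V_t+V_\tau$. Lemma 1 now applies.

**(c) Cost.** Lemma 5 gives $\|R-\theta(A)R\|_F\le\delta\sqrt w$, and so $\|R-R_1\|_F\le2\delta\sqrt w$. Also $\|R_1\|_F\le\sqrt w$ and $\|R_2\|_F\le2\sqrt w$. By Proposition 2,

$$\|\Sigma_1^{1/2}-\Sigma^{1/2}\|_F^2\le\|R-R_1\|_F\big(\|R\|_F+\|R_1\|_F\big)\le4\delta w.$$

The matrix $Z=\Sigma_2^{1/2}-\Sigma_1^{1/2}$ solves

$$\Sigma_2^{1/2}Z+Z\Sigma_1^{1/2}=\Sigma_2-\Sigma_1=ER_1^\top+R_2E^\top.$$

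Use an eigenbasis of $\Sigma_2^{1/2}$ on the left and one of $\Sigma_1^{1/2}$ on the right. Each entry of $Z$ is then the corresponding entry of the right side divided by a sum of two positive eigenvalues. Dropping one eigenvalue for each of the two terms, and using (6),

$$\|Z\|_F\le\|\Sigma_2^{-1/2}ER_1^\top\|_F+\|R_2E^\top\Sigma_1^{-1/2}\|_F\le2\sqrt{\delta w}.$$

Therefore $\|\Sigma_2^{1/2}-\Sigma^{1/2}\|_F^2\le16\delta w=\varepsilon w$, and (3) finishes the proof. □

### 5.3 Proof for Well-Conditioned Cavities

Given $\mathcal F\supseteq U$, write $P=P_{\mathcal F}$ and let $f\sim\widetilde q$. The *reduced update* on $\mathcal F$ is the law of $m+G+\xi$. Here $G$ follows a nearest Gaussian, within $S\mathcal F$, to the law of $P(f-m)$. The vector $\xi$ is independent of $G$ and has the Gaussian law of $(I-P)(f-m)$.

By Lemma 2, $G$ is nondegenerate on $S\mathcal F$, so the reduced update is $\mathcal F$-local. For $\mathcal F=\operatorname{span}(e_i)$ it is exactly the QP update.

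**Theorem 5.** *Let $0<\varepsilon\le1/2$, $\kappa=\kappa(S)$, $n=\lceil\log_3(3\sqrt\kappa/\varepsilon)\rceil$ and $T=T_n[1/\lambda_{\max}(S),1/\lambda_{\min}(S)]$. For every likelihood, the reduced update on $\mathcal F_T$ is $\varepsilon$-optimal. Moreover, $\dim\mathcal F_T=O(k\log(2\kappa)\log(\kappa/\varepsilon))$.*

*Proof.* The point of $S\mathcal F_T$ closest to $r_j$ in the norm $|S^{-1/2}\cdot|$ is $Pr_j$. By Lemma 4,

$$|S^{-1/2}(r_j-Pr_j)|\le|S^{-1/2}B(S^{-1})r_j|\le3^{-n}|S^{-1/2}r_j|.$$

Hence $|r_j-Pr_j|\le3^{-n}\sqrt\kappa\,|r_j|\le\varepsilon|r_j|/3$.

Using the same $\xi$ on both sides of a coupling bounds the cost of the reduced update by the cost of $G$. With $(X,Y)$ the optimal coupling of Sec. 4, the Gaussian $P(Y-m)$ competes with $G$. So this cost is at most

$$\mathbb E|P\Delta|^2=\sum_j|Pr_j|^2\le(1+\varepsilon/3)^2w\le(1+\varepsilon)w.\qquad\square$$

### 5.4 Benefits of the Parameterization

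A site of width $d$ has $O(d^2)$ free parameters once its features are fixed, and the features occupy $O(Nd)$ memory. For a factorized likelihood, Theorem 4 thus replaces $O(N^2)$ free parameters by $O(\log^4(1/\varepsilon))$.

Theorem 4 is an existence statement, and its features depend on the likelihood through $w$. Theorem 5 uses features computed from $S$ alone, and it reduces the fit itself to dimension $\dim\mathcal F_T$.

## 6 Lower Bounds

Both constructions use a likelihood that depends on one linear form. A rotation and a uniform rescaling turn this form into the coordinate $f_i$ without changing widths, condition numbers or cost ratios.

We first show that near-optimality constrains the covariance.

**Lemma 6.** *Let $\mathcal N(m',\Sigma')$ be $\varepsilon$-optimal. Let $(X,Y)$ be an optimal coupling of $\widetilde q$ and $\mathcal N(\mu,\Sigma')$, and put $\Delta=X-Y$. Then $\mathbb E|\Delta|^2\le(1+\varepsilon)w$, and for every unit vector $v$,*

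$$\big|v^\top(C-\Sigma')v-\mathbb E(v^\top\Delta)^2\big|\le2\sqrt{\varepsilon w\,v^\top\Sigma'v}.$$

*Proof.* Matching the mean can only lower the cost. Let $\Delta_0$ be the $L^2$ projection of $\Delta$ on the affine functions of $Y$. Since $Y+\Delta_0$ is Gaussian, $w\le\mathbb E|\Delta|^2-\mathbb E|\Delta_0|^2$, so $\mathbb E|\Delta_0|^2\le\varepsilon w$. The difference in the statement equals $2\operatorname{Cov}(v^\top\Delta_0,v^\top Y)$. Apply the Cauchy-Schwarz inequality. □

We also need an upper bound on $w$. Let $\gamma=\mathcal N(0,\Lambda^{-1})$ with $\Lambda\succeq I$, and write $\|\cdot\|_\gamma$ for the $L^2(\gamma)$ norm. The Ornstein-Uhlenbeck operator $\mathcal L=-\nabla\cdot\nabla+(\Lambda x)^\top\nabla$ satisfies $\int F\,\mathcal LG\,d\gamma=\int\nabla F^\top\nabla G\,d\gamma$. Its spectral gap is at least one, so $\|\nabla\mathcal L^{-1}g\|_\gamma\le\|g\|_\gamma$ for $g$ of mean zero.

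If $\widetilde q=(1+g)\gamma$ with $g\in L^2(\gamma)$, the curve $(1+tg)\gamma$ has velocity $\nabla\mathcal L^{-1}g/(1+tg)$. Proposition 3 and $1+tg\ge1-t$ give

$$\sqrt w\le\int_0^1\big\|(1+tg)^{-1/2}\nabla\mathcal L^{-1}g\big\|_\gamma\,dt\le2\|\nabla\mathcal L^{-1}g\|_\gamma. \tag{7}$$

### 6.1 Probit Classification

**Theorem 6.** *There is an absolute constant $c_1>1$ with the following property. For all integers $n\ge L\ge2$, there is a cavity on $\mathbb R^{nL}$ with $\kappa(S)\le2^{L+1}$ such that, for $\ell=\Phi(f_i)$ and $\varepsilon\le c_1^{-n}$, every $\varepsilon$-optimal Gaussian has width at least $n(L-1)$.*

The lower bound in Theorem 3 follows with $n=\lfloor\log(1/\varepsilon)/\log c_1\rfloor$ and $L=\min\{n,\lfloor\log_2\kappa\rfloor-1\}$. If $n<2$, the trivial bound $d\ge1$ suffices.

*Proof.* Let $N=nL$, $a_j=2^{j/n}$, $\Lambda=\operatorname{diag}(a_1,\dots,a_N)$ and $u_j=\sqrt{a_j/N}$. Under $\gamma$, the variable $z=u^\top x$ is standard normal. Let $\sigma>0$ be smaller than a suitable absolute constant. We write $O^*(t)$ for a quantity of norm at most $c^nt$, with $c$ absolute. Any fixed polynomial in $N$ and $2^L$ is $O^*(1)$.

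**(a) The instance.** Expand $\log\Phi(t)=b_0+b_1t+b_2t^2+b_3t^3+O(t^4)$, where $b_2=-1/\pi$ and $b_3=\sqrt{2/\pi}\,(4/\pi-1)/6>0$. Put $\eta=b_3\sigma^3$. We take the likelihood $\Phi(\sigma z)$ and the cavity

$$q^{\setminus i}\propto\gamma\,\exp(-b_1\sigma z-b_2\sigma^2z^2-3\eta z).$$

Since $uu^\top\preceq\Lambda$, the cavity precision lies between $\Lambda/2$ and $\Lambda$. Thus $\kappa(S)\le2^{L+1}$.

Let $H=z^3-3z$, $\chi=\mathcal L^{-1}H$ and $\Gamma=\int\nabla\chi\nabla\chi^\top d\gamma$. Appx. A shows that $\chi$ is an odd cubic polynomial with coefficients $O^*(1)$, and that for an absolute $c$,

$$\widetilde q=(1+g)\gamma,\qquad\|g-\eta H\|_\gamma\le c\,\sigma^4,\qquad\lambda_{N-n}(\Gamma)\ge c^{-n}. \tag{8}$$

Eigenvalues are listed in decreasing order.

**(b) The optimal cost.** We have $(1+tg)^{-1}\le(1-t)^{-1}$ and $(1+tg)^{-1}\le1+|g|/(1-t)$. Splitting $g=\eta H+(g-\eta H)$, the integrand in (7) is therefore at most

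$$\eta\sqrt{\operatorname{tr}\Gamma}+(1-t)^{-1/2}\Big(\eta\big\||g|^{1/2}\nabla\chi\big\|_\gamma+\|g-\eta H\|_\gamma\Big).$$

By (8) and Cauchy-Schwarz, the term in parentheses is $O^*(\sigma^4)$. Hence $w\le\eta^2\operatorname{tr}\Gamma+O^*(\sigma^7)$.

**(c) The displacement.** Let $\mathcal N(m',\Sigma')$ be $\varepsilon$-optimal with $\varepsilon\le\sigma^8$, and take $X,Y,\Delta$ as in Lemma 6. Then

$$\mathbb E|\Delta|^2\le\eta^2\operatorname{tr}\Gamma+O^*(\sigma^7).$$

Moments of $X$ of fixed order are $O^*(1)$ by (8). The same holds for the Gaussian $Y$, because $\mathbb E|Y|^2=O^*(1)$.

Since $H$ is orthogonal to linear functions, (8) gives $\mu=O^*(\sigma^4)$. Since $\chi$ is odd, $\mathbb E\chi(Y-\mu)=0$. Consequently,

$$\mathbb E\chi(Y)=O^*(\sigma^4),\qquad\mathbb E\chi(X)=\int\chi g\,d\gamma=\eta\operatorname{tr}\Gamma+O^*(\sigma^4).$$

By Taylor's formula and $|\Delta|\le|X|+|Y|$,

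$$|\chi(X)-\chi(Y)-\nabla\chi(X)^\top\Delta|\le O^*(1)\,(1+|X|+|Y|)^{3/2}|\Delta|^{3/2}.$$

Hölder's inequality bounds the expectation of the right side by $O^*(1)(\mathbb E|\Delta|^2)^{3/4}=O^*(\sigma^{9/2})$. Thus

$$\mathbb E[\nabla\chi(X)^\top\Delta]=\eta\operatorname{tr}\Gamma+O^*(\sigma^4).$$

Also $\mathbb E[\nabla\chi(X)\nabla\chi(X)^\top]=\Gamma+O^*(\sigma^3)$ by (8). Expanding the square now gives $\mathbb E|\Delta-\eta\nabla\chi(X)|^2=O^*(\sigma^7)$. Therefore $\mathbb E[\Delta\Delta^\top]=\eta^2\Gamma+O^*(\sigma^{13/2})$.

**(d) The width.** The error in Lemma 6 is $O^*(\sigma^7)$, so

$$C-\Sigma'=\eta^2\big(\Gamma+O^*(\sigma^{1/2})\big).$$

Choose $\sigma=c_2^{-n}$ with $c_2$ a large absolute constant. By (8) and Weyl's inequality, $C-\Sigma'$ has at least $N-n$ positive eigenvalues. Lemma 1 gives the claim with $c_1=c_2^8$. □

### 6.2 Features Chosen without the Likelihood

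The dependence on $w$ in Theorem 4 cannot be removed, even at a fixed accuracy.

**Theorem 7.** *There are absolute constants $\varepsilon_0,c_0>0$ with the following property. For every $N$ there are a cavity with $\kappa(S)=4^{N-1}$ and $N$ likelihoods of $f_i$, with values in $[0,1]$, such that any $\mathcal F$ admitting an $\varepsilon_0$-optimal $\mathcal F$-local Gaussian for each of them has $\dim\mathcal F\ge c_0N$.*

*Proof.* Let $\Lambda=\operatorname{diag}(4^l)_{l=1}^N$, $q^{\setminus i}=\gamma$, $u_l=2^{l/2}$ and $z=u^\top x$. The $j$th likelihood is $(1+g)/2$ with $g=\sin(2^{j/2}z)$. Then $\widetilde q=(1+g)\gamma$, and $C\preceq S$ because $g$ is odd. Fix $5\le j\le N$. All implied constants below are absolute.

**(a) The optimal cost.** Along the stationary Ornstein-Uhlenbeck process, $z$ has autocovariance $\rho(t)=\sum_l2^{-l}e^{-4^lt}$. Hence

$$\|\nabla\mathcal L^{-1}g\|_\gamma^2=\int_0^\infty\langle g,e^{-t\mathcal L}g\rangle_\gamma\,dt=\int_0^\infty e^{-2^j\rho(0)}\sinh(2^j\rho(t))\,dt.$$

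If $4^{-l}\le t\le4^{1-l}$ with $1\le l\le N$, then $\rho(0)-\rho(t)\ge2^{-l-1}\ge\sqrt t/4$. The integral over $[0,1]$ is therefore at most

$$4^{-N}+\int_0^\infty e^{-2^j\sqrt t/4}\,dt\le33\cdot4^{-j}.$$

By the spectral gap, the integrand shrinks by a factor of at least $e$ when $t$ increases by one. So (7) gives $w=O(4^{-j})$.

**(b) A coordinate near $j$ must move.** Let $\mathcal N(m',\Sigma')$ be $\varepsilon_0$-optimal and $\mathcal F$-local, with $\varepsilon_0\le1$. Take $X,Y,\Delta$ as in Lemma 6, and put $\zeta(x)=2^{j/2}\sum_{l\le j}u_lx_l$.

Under $\gamma$, the variance of $2^{j/2}z-\zeta$ is at most $1$, and that of $2^{j/2}z+\zeta$ is at least $2^{j+1}$. Gaussian integration by parts gives $\mu=2^{j/2}e^{-2^j\rho(0)/2}\Lambda^{-1}u$, where $1/2\le\rho(0)\le1$. Consequently,

$$\mathbb E\sin\zeta(X)\ge\tfrac12(e^{-1/2}-e^{-2^j}),\qquad|\mathbb E\sin\zeta(Y)|\le|\zeta(\mu)|\le2^je^{-2^j/4}.$$

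For $j\ge5$ this yields

$$\tfrac14\le\mathbb E|\zeta(\Delta)|\le\sum_{l\le j}2^{(l-j)/2}\cdot2^j(\mathbb E\Delta_l^2)^{1/2}.$$

By (a), each $2^j(\mathbb E\Delta_l^2)^{1/2}$ is $O(1)$. So for an absolute integer $h$, the terms with $l\le j-h$ sum to at most $1/8$. The weights $2^{(l-j)/2}$ sum to less than $4$. Hence some $l\in(j-h,j]$ satisfies $\mathbb E\Delta_l^2\ge2^{-10}4^{-j}$.

For this $l$, we have $\sqrt{\Sigma'_{ll}}\le\sqrt{C_{ll}}+\sqrt{2w}=O(2^{-j})$. Lemma 6 then gives

$$\Sigma'_{ll}\le4^{-l}-\big(2^{-10}-O(\sqrt{\varepsilon_0})\big)4^{-j}\le(1-c)S_{ll}$$

for small absolute constants $\varepsilon_0,c>0$.

**(c) Counting.** Let $\Pi$ be the orthogonal projector onto $S^{1/2}\mathcal F$. The symmetric matrix $S^{-1/2}(S-\Sigma')S^{-1/2}$ is at most $I$. Its range lies in $S^{1/2}\mathcal F$ by Lemma 1 and (1), so it is at most $\Pi$. Thus $\Pi_{ll}\ge c$.

Each $l$ serves at most $h$ values of $j$, and $\Pi$ does not depend on $j$. Hence $\dim\mathcal F=\operatorname{tr}\Pi\ge c(N-4)/h$. Together with $\dim\mathcal F\ge1$, this proves the theorem. □

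## 7 Conclusions

The Wasserstein-optimal Gaussian site for a factorized likelihood generally involves every latent variable. Its deviation from moment matching is, however, built from a one-parameter family of resolvent vectors. As a result, $\Theta(\log^2(1/\varepsilon))$ features are necessary and sufficient, in the worst case, for relative error $\varepsilon$. This gives a valid replacement for the locality theorem of QP, uniform over dimensions, cavities and likelihoods.

Our results concern a single update and do not address convergence of the full iteration. For features chosen without the likelihood and fixed small $\varepsilon$, Theorems 5 and 7 leave a gap between $\log\kappa$ and $\log^2\kappa$.

## References

Ambrosio, L., Gigli, N., and Savaré, G. (2008). *Gradient Flows in Metric Spaces and in the Space of Probability Measures*. Birkhäuser, second edition.

Baptista, R., Hosseini, B., and Hsu, A. W. (2026). Approximating measures on function spaces: Transport and truncation. arXiv:2609.17802.

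Beckermann, B. and Townsend, A. (2017). On the singular values of matrices with displacement structure. *SIAM J. Matrix Anal. Appl.*, 38.

Brenier, Y. (1991). Polar factorization and monotone rearrangement of vector-valued functions. *Comm. Pure Appl. Math.*, 44.

Li, J.-R. and White, J. (2002). Low rank solution of Lyapunov equations. *SIAM J. Matrix Anal. Appl.*, 24.

Minka, T. P. (2001). Expectation propagation for approximate Bayesian inference. In *Uncertainty in Artificial Intelligence*.

Muzellec, B. and Cuturi, M. (2019). Subspace detours: Building transport plans that are optimal on subspace projections. In *Advances in Neural Information Processing Systems*.

Newman, D. J. (1964). Rational approximation to $|x|$. *Michigan Math. J.*, 11.

Opper, M. and Winther, O. (2000). Gaussian processes for classification: Mean-field algorithms. *Neural Computation*, 12.

Otto, F. and Villani, C. (2000). Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *J. Funct. Anal.*, 173.

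Peyre, R. (2018). Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance. *ESAIM Control Optim. Calc. Var.*, 24.

Pflug, G. C. and Pichler, A. (2012). A distance for multistage stochastic optimization models. *SIAM J. Optim.*, 22.

Powers, R. T. and Størmer, E. (1970). Free states of the canonical anticommutation relations. *Comm. Math. Phys.*, 16.

Seeger, M. (2005). Expectation propagation for exponential families. Technical report, University of California at Berkeley.

Spantini, A., Solonen, A., Cui, T., Martin, J., Tenorio, L., and Marzouk, Y. (2015). Optimal low-rank approximations of Bayesian linear inverse problems. *SIAM J. Sci. Comput.*, 37.

Wang, B. and Wei, P. (2026). Relative Wasserstein angle and the problem of the $W_2$-nearest Gaussian distribution. arXiv:2601.22355.

Zahm, O., Cui, T., Law, K., Spantini, A., and Marzouk, Y. (2022). Certified dimension reduction in nonlinear Bayesian inverse problems. *Math. Comp.*, 91.

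Zhang, R., Walder, C. J., Bonilla, E. V., Rizoiu, M.-A., and Xie, L. (2020). Quantile propagation for Wasserstein-approximate Gaussian processes. In *Advances in Neural Information Processing Systems*. Preprint: arXiv:1912.10200.

## A Details of Eqn. (8)

We use the notation of Sec. 6.1, and $c$ denotes absolute constants.

### A.1 Expansion of the Tilted Density

We have $\widetilde q\propto e^{\psi}\gamma$, where

$$\psi=\log\Phi(\sigma z)-b_0-b_1\sigma z-b_2\sigma^2z^2-3\eta z.$$

Since $-1<(\log\Phi)''<0$, we have $|\psi|\le c\sigma^2(1+z^2)$. Taylor's formula for $|\sigma z|\le1$, and the at most quadratic growth of $|\log\Phi|$ elsewhere, give $|\psi-\eta H|\le c\sigma^4z^4$.

For small $\sigma$, the bound $|e^\psi-1-\psi|\le\psi^2e^{|\psi|}$ then yields $\|e^\psi-1-\eta H\|_\gamma\le c\sigma^4$. As $H$ has mean zero, the normalizer is $1+O(\sigma^4)$. Hence $\|g-\eta H\|_\gamma\le c\sigma^4$.

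### A.2 Eigenvalues of $\Gamma$

Put $z_j=\sqrt{a_j}\,x_j$, so that $z=N^{-1/2}\sum_jz_j$. The Hermite polynomials

$$H_{jlp}=z_jz_lz_p-\delta_{jl}z_p-\delta_{jp}z_l-\delta_{lp}z_j$$

satisfy $\mathcal LH_{jlp}=(a_j+a_l+a_p)H_{jlp}$ and $H=N^{-3/2}\sum_{j,l,p}H_{jlp}$. Therefore

$$\chi=N^{-3/2}\sum_{j,l,p}\frac{H_{jlp}}{a_j+a_l+a_p},$$

which is an odd cubic with coefficients $O^*(1)$. With $v_{lp}=(\Lambda+(a_l+a_p)I)^{-1}u$, differentiation gives

$$\nabla\chi=\frac3N\sum_{l,p}(z_lz_p-\delta_{lp})\,v_{lp},\qquad\Gamma=\frac{18}{N^2}\sum_{l,p}v_{lp}v_{lp}^\top.$$

Keep only the terms with $l=p\le N-n$, and note that $2a_l=a_{l+n}$. Then $\Gamma\succeq18N^{-2}FF^\top$, where $F_{jl}=u_j/(a_j+a_l)$ for $1\le j\le N$ and $n<l\le N$.

The rows of $F$ with $j>n$ form $\operatorname{diag}(u_j)M$, where $M=(1/(a_j+a_l))_{j,l>n}$ is a positive definite Cauchy matrix. Since $u_j^2\ge1/N$,

$$\lambda_{N-n}(\Gamma)\ge18N^{-3}\lambda_{\min}(M)^2.$$

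Cauchy's determinant formula gives

$$(M^{-1})_{jj}=2a_j\prod_{l>n,\ l\ne j}\Big(\frac{a_j+a_l}{a_j-a_l}\Big)^2\le2^{L+1}\prod_{r\ge1}\coth^4\Big(\frac{r\ln2}{2n}\Big).$$

The function $\ln\coth$ is decreasing and integrable on $(0,\infty)$. So the logarithm of the last product is at most $(8n/\ln2)\int_0^\infty\ln\coth t\,dt=O(n)$. Thus $1/\lambda_{\min}(M)\le\operatorname{tr}M^{-1}=O^*(1)$, and $\lambda_{N-n}(\Gamma)\ge c^{-n}$. □
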